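# Generalized random matrix ensembles with a prescribed level density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonextensive $q$ entropy is maximized over ensembles of real symmetric $N\times N$ matrices with a prescribed $q$-averaged level density $\rho$, in the limit $(q-1)N(N+1)/2\to t>0$. We assume that $\rho$ has finite entropy and a finite moment of order greater than $t$. The eigenvalue distribution of a single matrix then converges in law. The limit is $\rho$ exactly when $t$ does not exceed a threshold $t_c(\rho)$, for which a formula is given. Above the threshold it is the equilibrium measure of one potential with a random coupling constant. For the semicircle, $t_c=2$, which is where the known $q$-ensembles cease to be normalizable, and beyond it the potential is $|x|^t$.

---

The information-theoretic approach to random matrices [1] goes back to Balian [2], who maximized the Shannon entropy under two kinds of constraint. Fixing the mean of $\operatorname{tr}H^2$ gives the Gaussian ensembles. Fixing the whole mean level density $\rho$ gives an invariant ensemble confined, for large $N$, by the logarithmic potential of $\rho$.

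The first construction was extended to the Tsallis entropy by Bertuola, Bohigas and Pato [3] and by Toscano, Vallejos and Tsallis [4]. Their ensembles exist for $q<q_{\max}=1+2/f$, where $f$ is the number of independent matrix elements. For $q>1$ they are Gaussian ensembles of random variance, and near $q_{\max}$ they are not ergodic [4,5]. Later work changed the law of the variance [5,6], often under the name of superstatistics [7], or the potential [8]. Entropy principles for choosing that law have also been proposed [9]. In these works either the potential or the mixture form is an input. Outside matrix theory, mixtures occur in the maximization of Rényi entropy rates [10], and $q$-exponential graphs with constrained degrees were recently introduced [11].

In this letter we take up Balian's second construction for the $q$ entropy, which to our knowledge has not been done. A given mean density may be carried by every matrix of an ensemble, or it may appear only after averaging over matrices with different spectra. We ask which of the two the entropy prefers, and which spectra occur in the second case. We obtain the large $N$ limit (A), show that it always has superstatistical form (B), and find the threshold for self-averaging (C). We then solve explicitly a class of densities that contains the semicircle and the densities of Ref. [3] (D).

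We work with real symmetric matrices, so $f=N(N+1)/2$. Let $L_H=N^{-1}\sum_k\delta_{E_k}$ be the eigenvalue distribution of $H$. The problem is to maximize

$$S_q=\frac{1-\int P^q\,dH}{q-1}\tag{1}$$

over probability densities $P$ subject to

$$\int P^q(H)\,L_H\,dH=\rho\int P^q\,dH .\tag{2}$$

This is the $q$-average used in Refs. [3,4]. Throughout, $\rho$ is a fixed probability density and

$$f(q-1)\to t\in(0,\infty),\qquad \int\rho\log^+\!\rho<\infty,\qquad \int|x|^p\rho<\infty\ \text{ for some }p>t.\tag{3}$$

The value $q_{\max}$ corresponds to $t=2$. A constant factor in $dH$ does not affect the maximizer. We choose it so that, for invariant integrands, $dH$ reduces to $|\Delta|\,dE_1\cdots dE_N$ with $\Delta=\prod_{i<j}(E_i-E_j)$.

Put $\epsilon=1-1/q$ and introduce the escort density $R=P^q/\int P^q dH$. Then

$$P=\frac{R^{1-\epsilon}}{J},\qquad J=\int R^{1-\epsilon}dH,\qquad \int P^qdH=J^{-q}.\tag{4}$$

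We must therefore maximize $J$ over ensembles $R$ whose ordinary mean level density is $\rho$. In particular, the same $R$ solves the problem posed with ordinary averages and index $1/q$.

For measures with a finite logarithmic moment, write

$$U_\mu(z)=\int\log|z-x|\,d\mu(x),\qquad I(\mu,\nu)=\int U_\mu\,d\nu,\qquad \Sigma(\mu)=I(\mu,\mu).\tag{5}$$

Up to a constant, $\Sigma$ is the free entropy [12]. For probability measures of finite energy, meaning $\Sigma>-\infty$, one has the classical identity

$$D^2(\mu,\nu):=-\Sigma(\mu-\nu)=\int_0^\infty|\hat\mu(k)-\hat\nu(k)|^2\,\frac{dk}{k}.\tag{6}$$

It shows that $2I(\mu,\nu)\ge\Sigma(\mu)+\Sigma(\nu)$, so the mean of a random measure has $\Sigma$ at least equal to the mean of $\Sigma$. Let $\mathcal M$ be the set of probability measures bounded by a multiple of $\rho$. By (3) and Young's inequality, their potentials are bounded below and their energies are finite.

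With $T(\mu)=e^{t\Sigma(\mu)}$, define

$$\Phi=\sup\Big\{\int T\,d\Pi\ :\ \int\mu\,\Pi(d\mu)=\rho\Big\},\tag{7}$$

where $\Pi$ runs over laws of random probability measures. Jensen's inequality gives $T(\mu)\le2^{t+1}\int|x|^td\mu$, so $\Phi$ is finite. A concave extension of the free entropy of several matrices was studied in Ref. [13]. Here $\Sigma$ is already concave, and it is its exponential that fails to be.

**(A)** *Assume (3). For large $N$, the problem (1), (2) has a unique solution $P$, which is orthogonal invariant. The problem (7) has a unique maximizer $\Pi$, and $J\to\Phi$. In the weak topology, the law of $L_H$ converges to $\Pi$ under $R$ and to $T\Pi/\Phi$ under $P$.*

We begin at fixed $N$, with $f(q-1)<p$. For any set $B$ of matrices, Hölder's inequality gives

$$\int_BR^{1-\epsilon}dH\le\Big[\int R\,(1+\|H\|^p)\,dH\Big]^{1-\epsilon}\Big[\int_B(1+\|H\|^p)^{-\frac1{q-1}}dH\Big]^{\epsilon}.\tag{8}$$

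The first factor is bounded by the constraint, and the last integrand is integrable. The functions $R^{1-\epsilon}$ are thus uniformly integrable and tight.

By Komlós' theorem [14], a maximizing sequence has a subsequence whose Cesàro means converge almost everywhere to some $R$. Concavity and (8) show that $J(R)$ equals the supremum. By Fatou's lemma, the mean level density of $R$ is at most $\rho$. A deficit could be filled by adding a multiple of an invariant ensemble with independent eigenvalues, which would increase $J$. Hence there is no deficit. Strict concavity of $J$ gives uniqueness, and therefore invariance.

To bound $J$ from below, we first note that finite decompositions $\rho=\sum_k\pi_k\mu_k$, for which necessarily $\mu_k\in\mathcal M$, suffice in (7). Indeed, split any $\Pi$ into the cells $k\delta\le\Sigma<(k+1)\delta$ with $|k|\le K$, and a remainder. Replace $\mu$ on each cell by its conditional mean, which on the $k$th cell has $\Sigma\ge k\delta$. Then let $K\to\infty$ and $\delta\to0$.

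Given a finite decomposition, take the invariant ensemble with joint eigenvalue density $r=\sum_k\pi_k\mu_k^{\otimes N}\le C^N\rho^{\otimes N}$. Since $R=r/|\Delta|$, Jensen's inequality gives

$$J\ge\sum_k\pi_k\exp\Big[t_N\Sigma(\mu_k)-N\epsilon\Big(\log C+C\!\int\rho\log^+\!\rho\Big)\Big],\tag{9}$$

where $t_N=\epsilon N(N-1)/2\to t$. As $N\epsilon\to0$, the maximizers satisfy $\liminf J\ge\Phi$.

For the opposite bound, let $r$ be the symmetric joint eigenvalue density of the maximizer $R$. Its one-dimensional marginals equal $\rho$. With brackets denoting averages, $J=\langle YZ\rangle$, where $Y=r^{-\epsilon}$ and $Z=|\Delta|^\epsilon$. Put $g=\rho^{\otimes N}$. For fixed $k$ and large $N$, the inequalities of Jensen and Hölder give

$$\langle Y^k\rangle^2\le\big\langle(g/r)^{2k\epsilon}\big\rangle\big\langle g^{-2k\epsilon}\big\rangle\le\int\rho^{\,1-2kN\epsilon}\longrightarrow1 .\tag{10}$$

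The limit holds because the moment condition makes $\rho^{1-\delta}$ integrable for small $\delta$. Since $k$ is arbitrary, all moments of $(Y-1)_+$ tend to zero. Also $Z^{p/t_N}\le2^{p+1}m$, where $m=\int|x|^pdL_H$ has a fixed mean. Thus $Z$ has a bounded moment of order greater than one, and $\langle(Y-1)_+Z\rangle\to0$.

The triples $(L_H,m,Z)$ are tight. Take any subsequence that converges in law, and realize it as converging almost surely to $(\mu,m_\infty,Z_\infty)$. Then $\langle\mu\rangle=\rho$. For every $K>0$,

$$\frac{2}{N^2}\log|\Delta|\le\iint\max(\log|x-y|,-K)\,dL_H\,dL_H+\frac KN .$$

The right side converges because $m$ stays bounded. Letting $K\to\infty$ gives $Z_\infty\le T(\mu)$. Consequently

$$\Phi\le\liminf J\le\limsup J\le\langle Z_\infty\rangle\le\langle T(\mu)\rangle\le\Phi .\tag{11}$$

So the law of $\mu$ maximizes (7), $Z_\infty=T(\mu)$ almost surely, and $\langle|Y-1|Z\rangle\to0$. Since $P/R=YZ/J$, the limit law under $P$ is the limit law under $R$ weighted by $T/\Phi$. This proves (A), apart from the uniqueness of $\Pi$.

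Uniqueness will follow from the next result, which we prove for every maximizer. Write $\Lambda(\xi)=\xi-1-\log\xi$.

**(B)** *Assume (3). There is a set of full $\Pi$ measure, contained in $\mathcal M$, on which any two measures with $\theta=T(\nu)/T(\mu)\le1$ satisfy*

$$\theta\,\nu\le\mu,\qquad t\,D^2(\mu,\nu)=\Lambda(\theta).\tag{12}$$

*In particular, $\mu$ is determined by the single number $T(\mu)$. Moreover, there is one function $W\in L^1(\rho)$ such that almost every $\mu$ is the unique maximizer over $\nu\in\mathcal M$ of $\Sigma(\nu)-\xi\int W d\nu$, with $\xi=1/(tT(\mu))$.*

Although (2) imposes infinitely many constraints, at most one macroscopic quantity fluctuates. The distance between two spectra depends on that quantity through a law in which $\rho$ does not appear.

We first observe that $T>0$ almost surely. Otherwise the part of $\Pi$ on $\{T=0\}$ could be replaced by its mean, which lies in $\mathcal M$, with a gain in (7).

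Next we use an exchange argument of the kind familiar from optimal transport. Extend $T$ to positive measures $\sigma$ of mass $|\sigma|$ by $G(\sigma)=|\sigma|\,T(\sigma/|\sigma|)$. The derivative of $G$ at a probability measure $\mu$, in a direction $\alpha$ of finite energy, is $\int w_\mu d\alpha$, where

$$w_\mu=T(\mu)\,\big[1+2t\,(U_\mu-\Sigma(\mu))\big].\tag{13}$$

Draw $\mu$ and $\nu$ independently from $\Pi$, and let $\alpha$ be the restriction of $\nu$ to $\{w_\mu>w_\nu\}$. Fix a rational $s\in(0,1)$. On any measurable set of pairs we may replace the pieces $\mu/2$ and $\nu/2$ by $(\mu+s\alpha)/2$ and $(\nu-s\alpha)/2$. Normalizing each piece and weighting it by its mass gives another competitor in (7). Optimality therefore requires

$$G(\mu+s\alpha)+G(\nu-s\alpha)\le G(\mu)+G(\nu)$$

for almost every pair. Letting $s\to0$ gives $\int(w_\mu-w_\nu)d\alpha\le0$, so $\alpha=0$. By symmetry, for almost every pair the function $v=w_\mu-w_\nu$ satisfies

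$$v\le0\quad\nu\text{-a.e.},\qquad v\ge0\quad\mu\text{-a.e.}\tag{14}$$

Suppose $T(\nu)\le T(\mu)$. We have $v=2tU_\eta+\text{const}$, with $\eta=T(\mu)\mu-T(\nu)\nu$. The domination principle (Ref. [15], Theorem II.3.2) reads as follows. Let $\sigma,\sigma'$ be finite positive measures of compact support in the plane, with $\sigma$ of finite energy and $|\sigma'|\le|\sigma|$. If $U_\sigma\ge U_{\sigma'}+\text{const}$ holds $\sigma$-almost everywhere, then it holds everywhere.

Our supports become bounded under the map $\zeta=1/(z-i)$. If $\tilde\sigma$ is the image of $\sigma$, then $U_\sigma(z)=U_{\tilde\sigma}(\zeta)-|\sigma|\log|\zeta|+\text{const}$. The logarithmic terms amount to adding a point mass $T(\mu)-T(\nu)$ at $\zeta=0$ to the image of $T(\nu)\nu$, which makes the two masses equal. The principle applies and gives $w_\mu\ge w_\nu$ for all $z\ne i$. By (14), $v=0$ holds $\nu$-almost everywhere. Integrating this against $\nu$ yields

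$$t\,I(\mu,\nu)=\log T(\mu)-\tfrac12(1-\theta),\tag{15}$$

which is the second relation in (12).

The first relation says that the negative part $\eta_-$ vanishes, and follows by de la Vallée Poussin's argument. At $\eta_-$-almost every $x$ we have $v(x)=0$, with both potentials finite. The differentiation theorem for measures also gives $\eta([x-u,x+u])\le-c_xu$ for small $u$, with $c_x>0$. Hence the Poisson integral

$$\partial_yv(x+iy)=2t\int\frac{y\,d\eta(x')}{(x-x')^2+y^2}$$

is negative for small $y>0$. Since $v(x+iy)\to v(x)=0$ by monotone convergence, this contradicts $v\ge0$ unless $\eta_-=0$.

So far (12) holds for almost every pair. By (6), the metric $D(\mu,\nu)+|T(\mu)-T(\nu)|$ is separable and stronger than weak convergence. The relations (12) are closed in this metric, so they hold for all pairs in the corresponding support of $\Pi$. Averaging the first relation over those $\mu$ with $T(\mu)\ge T(\nu)$ shows that almost every $\nu$ belongs to $\mathcal M$.

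Let $W(x)$ be the essential supremum of $w_\mu(x)$ with respect to $\Pi$. By Fubini's theorem and (14), almost every $\mu$ satisfies $w_\mu\le W$ $\rho$-almost everywhere, with equality $\mu$-almost everywhere. Thus $W$ is bounded below and $\int W\rho=\Phi$. For $\nu\in\mathcal M$,

$$\Sigma(\nu)-\Sigma(\mu)+D^2(\mu,\nu)=\frac{1}{tT(\mu)}\int w_\mu\,d(\nu-\mu)\le\frac1{tT(\mu)}\int W\,d(\nu-\mu),$$

which completes the proof of (B).

Now let $\Pi_1$ and $\Pi_2$ be maximizers, and apply (B) to their average. An elementary integration puts (15) in the form

$$t\,I(\mu,\nu)=\frac12+\int_0^\infty\Big[\mathbf 1_{u>1}-\min\Big(1,\frac u{T(\mu)}\Big)\min\Big(1,\frac u{T(\nu)}\Big)\Big]\frac{du}u .\tag{16}$$

The positive part of the integrand contributes at most $\log^+\max(T(\mu),T(\nu))$, so we may average over $\Pi_i\otimes\Pi_j$ under the integral. The left side becomes $t\Sigma(\rho)$ for all $i,j$. With $\phi_i(u)=\int\min(1,u/T)\,d\Pi_i$, the combination $(11)+(22)-2(12)$ gives

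$$\int_0^\infty(\phi_1-\phi_2)^2\,\frac{du}u=0 .$$

The law of $T$ under $\Pi_i$ is the measure $-u\phi_i''$, so the two laws agree. Since $T$ determines $\mu$, we conclude that $\Pi_1=\Pi_2$. This finishes the proof of (A).

We turn to the threshold. Call the ensemble *self-averaging* if the limit of $L_H$ is deterministic. Since $T>0$, this means $\Pi=\delta_\rho$, whether $P$ or $R$ is used. With Balian's potential $V=2U_\rho$, define

$$F(\xi)=\sup_{\nu\in\mathcal M}\Big[\Sigma(\nu)-\Sigma(\rho)-\xi\int V\,d(\nu-\rho)\Big].\tag{17}$$

This is a free energy of the ordinary Coulomb gas in the potential $\xi V$, and it does not involve $q$.

**(C)** *Assume (3). The ensemble is self-averaging if and only if $t\le t_c$, where*

$$\frac1{t_c}=\sup_{\xi>0,\ \xi\ne1}\ \frac{F(\xi)}{\xi-1-\log\xi}.\tag{18}$$

*If $\rho$ has compact support, then $t_c>0$. If the set $\{\rho>0\}$ has infinite length, then $t_c=0$.*

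We claim that $\delta_\rho$ is optimal if and only if

$$T(\nu)\le\int w_\rho\,d\nu\qquad\text{for all }\nu\in\mathcal M.\tag{19}$$

Necessity follows by letting $s\to0$ in $sT(\nu)+G(\rho-s\nu)\le T(\rho)$. Sufficiency follows by summing (19) over a finite decomposition of $\rho$.

With $y=t\int Vd(\nu-\rho)$, condition (19) reads $e^{t[\Sigma(\nu)-\Sigma(\rho)]}\le1+y$. The infimum of $\xi y+\Lambda(\xi)$ over $\xi>0$ is $\log(1+y)$ for $y>-1$, and $-\infty$ otherwise. Hence (19) is equivalent to $tF\le\Lambda$. Since $F(1)=0$ by (6), this proves (18).

For the remaining assertions we rewrite (17) as

$$F(\xi)=\sup_{\nu\in\mathcal M}\Sigma(\nu-\xi\rho)-(1-\xi)^2\,\Sigma(\rho).\tag{20}$$

Taking $\nu=\xi\rho+(1-\xi)\nu'$ and letting $\xi\uparrow1$ gives

$$1/t_c\ge2\,[\Sigma(\nu')-\Sigma(\rho)]\qquad\text{for all }\nu'\in\mathcal M.\tag{21}$$

If $\{\rho>1/n\}$ has length $l_n$, the uniform measure on it has $\Sigma\ge\log(l_n/2)-1$. So $t_c=0$ when $l_n\to\infty$.

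Let $\omega_a$ be the arcsine law on $[-a,a]$. Its potential equals $\log(a/2)$ on that interval, and exceeds this value by $\operatorname{arccosh}(|x|/a)$ outside. If $\rho$ is supported in $[-a,a]$, then (6), applied to $\nu-\xi\rho-(1-\xi)\omega_a$, gives

$$F(\xi)\le(1-\xi)^2\,[\log(a/2)-\Sigma(\rho)].\tag{22}$$

For $\xi>1$ we also have $F(\xi)\le(\xi-1)(\int V\rho-\inf V)$, because $\Sigma(\nu)-\Sigma(\rho)\le\int Vd(\nu-\rho)$. These two estimates bound $F/\Lambda$, and (C) is proved.

To obtain closed forms, consider densities satisfying (3) that are superpositions of arcsine laws,

$$\rho=\int_0^1\omega_{a(s)}\,ds,\qquad \gamma(s)=\frac{s\,a'(s)}{a(s)}>0,\tag{23}$$

with $a$ positive and continuously differentiable on $(0,1)$. Representing equilibrium measures by such superpositions is a known device, developed in general by Buyarov and Rakhmanov [16]. Put $\ell=\log(a/2)$, which is integrable because $U_\rho(0)$ is finite, and $\rho_s=s^{-1}\int_0^s\omega_{a(u)}du$. From $I(\omega_a,\omega_b)=\log[\max(a,b)/2]$ we get $\Sigma(\rho_s)=2s^{-2}\int_0^su\,\ell(u)\,du$. An integration by parts gives

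$$c(s):=2\,[\ell(s)-\Sigma(\rho_s)]=2\int_0^1u\,\gamma(su)\,du .\tag{24}$$

In (21), take for $\nu'$ the average of $\omega_{a(s)}$ over $s$ close to 1. This gives $1/t_c\ge c(1)$, where $c(1)$ denotes the limit at 1. Suppose that $c(1)$ is finite. Then (22) gives $F\le c(1)\Lambda$ for $\xi<1$.

For $\xi=1/s>1$, the potential of $\rho_s-\xi\rho=-\xi\int_s^1\omega_{a(u)}du$ is constant on the support of $\rho_s$ and no larger elsewhere on the line. By (6), $\rho_s$ attains the supremum in (20), so

$$F(\xi)=2\int_{1/\xi}^1(\xi^2u-\xi)\,\ell(u)\,du-(\xi-1)^2\Sigma(\rho).$$

It follows that $F(1)=F'(1+)=0$ and $F''(\xi)=c(1/\xi)\Lambda''(\xi)$. Thus $F/\Lambda$ is the average of $c(1/\zeta)$ over $1<\zeta<\xi$ with weight $(\xi-\zeta)\zeta^{-2}$. If $\gamma$ is nondecreasing, this average is at most $c(1)$. If $\gamma$ is nonincreasing, Chebyshev's integral inequality bounds it by its limit as $\xi\to\infty$. Therefore

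$$\frac1{t_c}=\begin{cases}c(1)=2\,[\ell(1)-\Sigma(\rho)],&\gamma\text{ nondecreasing},\\[2pt] \int_0^1c\,ds=2\,\big[\Sigma(\rho)-\int_0^1\ell\,ds\big],&\gamma\text{ nonincreasing}.\end{cases}\tag{25}$$

As an example, take $\rho\propto(1-x^2)^{\kappa-1/2}$ on $[-1,1]$, with $\kappa>0$. The product rule for beta variables gives (23) with $s=1-(1-a^2)^\kappa$. Then

$$2\gamma=\int_0^1\Big(\frac{1-ua^2}{1-a^2}\Big)^{\kappa-1}du,$$

which increases for $\kappa>1$ and decreases for $\kappa<1$. In terms of the harmonic numbers $h_\kappa=\int_0^1(1-u^\kappa)(1-u)^{-1}du$, one finds $2\int\ell=-h_\kappa-\log4$ and $2\Sigma(\rho)=h_{2\kappa}-2h_\kappa-\log4$. Hence

$$1/t_c=h_{2\kappa}-h_\kappa\quad(\kappa\le1),\qquad 1/t_c=2h_\kappa-h_{2\kappa}\quad(\kappa\ge1).\tag{26}$$

A flat density has $t_c=1/(2\log2-1)\approx2.59$. The two branches meet at the semicircle, $\kappa=1$, where $t_c=2$.

When $\gamma$ is nondecreasing, the solution above the threshold can also be written down. Let $M$ be the distribution function of $a(s)$ for uniform $s$. The condition on $\gamma$ says that $\log M(x)$ is concave in $\log x$. For $t>t_c$ we define a number $s_0$ and a function $\tilde a$ on $(0,\infty)$. If $t\gamma(0+)\ge1$, put $s_0=0$ and $\tilde a(u)=u^{1/t}$. Otherwise $c(0+)<1/t<c(1)$, and we choose $s_0$ with $c(s_0)=1/t$ and put

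$$\tilde a(u)=a(u)\quad(u\le s_0),\qquad \tilde a(u)=a(s_0)\,(u/s_0)^{1/t}\quad(u\ge s_0).\tag{27}$$

**(D)** *Assume (3) and (23), with $\gamma$ nondecreasing and $t>t_c$. Then $\Pi$ is the law of $\mu^\tau=\tau^{-1}\int_0^\tau\omega_{\tilde a(u)}du$ for a random $\tau\ge s_0$. The edge $b=\tilde a(\tau)$ of the support of $\mu^\tau$ has the distribution*

$$\Pi(b\le x)=M(x)-\frac xt\,M'(x+)\tag{28}$$

*for $x\ge a(s_0)$, or for all $x>0$ if $s_0=0$.*

We first check that this law exists and has mean $\rho$. Put $\phi(u)=M(\tilde a(u))$, so that $\phi(u)=u$ for $u\le s_0$. Beyond $s_0$, as long as $\phi<1$,

$$\phi'=\frac{\phi}{u}\,\frac1{t\gamma(\phi)},\qquad t\gamma(\phi)\ge1,$$

where we used $\gamma\ge c$. Hence $\phi/u$ is nonincreasing, and so is $\phi'$. When $s_0>0$ we also have $\phi'(s_0+)\le1$. Thus $\phi$ is concave and rises from 0 to 1.

It follows that $\phi(u)=\langle\min(1,u/\tau)\rangle$, where $\tau$ has distribution function $\phi(u)-u\phi'(u+)$. This is (28). The weight that $\mu^\tau$ gives to arcsine laws of radius at most $\tilde a(u)$ is $\min(1,u/\tau)$. Its mean is $M(\tilde a(u))$, so $\langle\mu^\tau\rangle=\rho$.

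To prove optimality, introduce the potential

$$Q(x)=2\int_{\tilde a(u)<|x|}\operatorname{arccosh}\frac{|x|}{\tilde a(u)}\,du=O(1+|x|^t).\tag{29}$$

The function $2\tau U_{\mu^\tau}-Q$ is constant on the support of $\mu^\tau$ and no larger elsewhere. With $A(\tau)=\int Q\,d\mu^\tau$, Eq. (6) gives, for every probability measure $\nu$ with a finite moment of order $t$,

$$\Sigma(\nu)\le\Sigma(\mu^\tau)+\frac1\tau\Big[\int Q\,d\nu-A(\tau)\Big].\tag{30}$$

Define $\tilde\ell$ and $\tilde c$ from $\tilde a$ as before. By (24), $0<\tilde c\le1/t$, with $\tilde c=1/t$ for $\tau\ge s_0$. Differentiating $\Sigma(\mu^\tau)$ and $A=2\tau\Sigma(\mu^\tau)-2\int_0^\tau\tilde\ell$ gives

$$\tau\,\frac{d}{d\tau}\Sigma(\mu^\tau)=A'(\tau)=\tilde c(\tau).$$

So $A$ increases from 0 to $\infty$, and $\Theta(A(\tau))=T(\mu^\tau)$ defines a function $\Theta$, which we extend to 0 by continuity. By (30), $T(\nu)\le\Theta(\int Qd\nu)$.

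The slope $\Theta'=tT(\mu^\tau)/\tau$ has logarithmic derivative $(t\tilde c-1)/\tau$ with respect to $\tau$. Hence $\Theta$ is concave, and affine in the range $\tau\ge s_0$. Jensen's inequality bounds every competitor in (7) by $\Theta(\int Q\rho)$, and our law attains this bound. This proves (D).

For the semicircle on $[-1,1]$ we have $M(x)=x^2$ and $\gamma=1/2$. Up to $t=2$, each large matrix of the ensemble has the semicircle as its eigenvalue distribution. For $t>2$, where the ensembles of Ref. [3] do not exist, each has instead the Ullman density [15]

$$\frac{t}{\pi b^t}\int_{|x|}^b\frac{u^{t-1}\,du}{\sqrt{u^2-x^2}},\qquad|x|\le b,\tag{31}$$

which is the equilibrium density in a potential proportional to $|x|^t$. Under $\Pi$, the edge is $b=1$ with probability $2/t$, and otherwise $b^2$ is uniform on $(0,1)$. Since $T=(b/2)^te^{-1/2}$, the limit law under $P$ is

$$\operatorname{Prob}(b\le x)=\Big(\frac12-\frac1t\Big)x^{t+2}\quad(0<x<1),\qquad\operatorname{Prob}(b=1)=\frac12+\frac1t .\tag{32}$$

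The optimal value is $2^t\Phi=e^{-t/4}$ for $t\le2$ and $2^t\Phi=4e^{-1/2}/(t+2)$ for $t\ge2$. The first derivative of $\log\Phi$ is continuous at $t=2$, while the second jumps from 0 to $1/16$.

Consider finally the ensemble of Ref. [3], with $\lambda=1/(q-1)-f/2>0$ held fixed. Passing to its escort raises $\lambda$ by one. In suitable units, its limiting $q$-averaged density is therefore the mixture of semicircles of radius $\xi^{-1/2}$, with $\xi$ gamma distributed of index $\lambda+1$. Take this mixture as $\rho$, so that (3) allows any $0<t<2\lambda+2$. Here $M(x)=\langle\min(1,\xi x^2)\rangle$ and $\gamma(0+)=1/2$. The variable $\log a$ is a sum of two independent variables with log-concave densities, so $\gamma$ is nondecreasing. Since $t_c=0$, result (D) covers the whole range of $t$.

At $t=2$, Eq. (28) gives semicircles with $b=\xi^{-1/2}$. The weight $T\propto1/\xi$ restores the index $\lambda$, and we recover the mixture found in Ref. [3]. For $2<t<2\lambda+2$, the same mean density is built from the laws (31). For $t<2$, the edge never falls below $a(s_0)$ and takes that value with positive probability, so arbitrarily narrow spectra no longer occur.

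In summary, under the assumptions (3), maximizing the $q$ entropy at a prescribed level density gives self-averaging spectra up to the threshold (18). Above it, the spectra form a unique one-parameter mixture of equilibrium measures of a single potential. The superstatistical form is thus a consequence of the variational principle. For an everywhere positive density, however light its tails, self-averaging fails at every admissible $t>0$. For the semicircle, the normalization cutoff $q_{\max}$ of Refs. [3,4] reappears as a second-order transition, and the ensemble continues beyond it.

These results concern the macroscopic spectrum. They suggest that the local fluctuations are those of the Gaussian orthogonal ensemble at a random mean spacing, but we have not proved this. It would require control of $J$ beyond the leading order obtained here.
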